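\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\dd{{\rm d}}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\def\1{\mathbf{1}}

\begin{document}
\title{On Frequency Estimation for Partially Observed Processes with Rough Signals: a Jump of the Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive periodic signal of known shape and unknown frequency is multiplied by a hidden Ornstein-Uhlenbeck process. It is observed in white Gaussian noise of level $\ve\to0$, on a fixed interval containing at least one period. For $C^2$ signals the maximum likelihood estimator (MLE) is known to be asymptotically normal with the rate $\sqrt\ve$. We extend this to the Sobolev classes $H^\sigma$, $\sigma>1$, and prove the matching lower bound for every signal in $H^1$. For $0<\sigma<1$ the supremum over $H^\sigma$ of the attainable exponents of $\ve$ is $1/\sigma$, so it jumps from $1/2$ to $1$ at $\sigma=1$. For signals with a square-root cusp, which lie on this boundary, and for all but finitely many frequencies, the rate is random. If an explicit functional $\Gamma$ of the hidden process exceeds $2$, the error of the MLE has order $\ve$. If $\Gamma<2$, it has order $\sqrt{\ve/|\ln\ve|}$ and the posterior distribution converges to a weighted Gaussian multiplicative chaos. Both orders are optimal. On the event $2<\Gamma<2+\sqrt3$ the posterior mean is slower than the MLE by a random power of $\ve$.
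\end{abstract}

\section{Introduction}

Signals with a fluctuating amplitude are common in radio physics, and the accuracy with which their frequency can be measured depends on their shape. We study this dependence for the system
\begin{align}
\dd X_t&=f(\vt t)Y_t\,\dd t+\ve\,\dd W_t,\qquad X_0=0,\quad 0\le t\le T,\label{a}\\
\dd Y_t&=-aY_t\,\dd t+b\,\dd V_t,\qquad\qquad Y_0=y_0.\label{b}
\end{align}
The Wiener processes $W,V$ are independent, only $X^T=(X_t,0\le t\le T)$ is observed, and $\ve\to0$. The numbers $a,b,T>0$ and $y_0$ are known and fixed. {\it Throughout the work $f$ is a known continuous, positive, nonconstant function of period $1$, and $\vt\in\Theta=(\alpha,\beta)$, where $1/T\le\alpha<\beta<\infty$.}

Let $m(\theta,t)$ be the Kalman-Bucy filter for $Y_t$ computed with the frequency $\theta$, and let $M(\theta,t)=f(\theta t)m(\theta,t)$. The likelihood is \cite{LS}
\begin{align*}
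V(\theta,X^T)=\exp\left\{\frac1{\ve^2}\int_0^TM(\theta,t)\,\dd X_t-\frac1{2\ve^2}\int_0^TM(\theta,t)^2\,\dd t\right\}.
\end{align*}
The MLE $\hat\vt_\ve$ is a point of maximum of its continuous version on $[\alpha,\beta]$. The Bayes estimator (BE) $\tilde\vt_\ve$ is the posterior mean for a prior density $p$ which is continuous and positive on $[\alpha,\beta]$.

Chernoyarov and Kutoyants \cite{CK} showed that for $f\in C^2$ the MLE is asymptotically normal with the rate $\sqrt\ve$. For general smooth coefficients Kutoyants obtained the asymptotic efficiency of the MLE and BE \cite{K19} and constructed One-step estimators \cite{K20}. The limit variance is the inverse of
\begin{align}\label{I0}
{\rm I}_0(\vt)=\frac b2\int_0^T\frac{t^2f'(\vt t)^2}{f(\vt t)}\,\dd t.
\end{align}
(The denominator is missing from the formula printed in the arXiv version of \cite{CK}.) The rate $\sqrt\ve$ is the counterpart of the rate $n^{-1/4}$ in volatility estimation from noisy data, see \cite{R}.

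We ask how much smoothness this result needs, and whether a rough signal can do better. The differential
\begin{align*}
\dd\left[f(\vt t)Y_t\right]=\left[\vt f'(\vt t)-af(\vt t)\right]Y_t\,\dd t+bf(\vt t)\,\dd V_t
\end{align*}
contains the frequency twice. The diffusion coefficient gives the rate $\sqrt\ve$. We shall see that the drift adds nothing as long as $f'\in L^2$, and that just beyond this class it can give the rate $\ve$. Below $H^\sigma$ is the class of periodic functions whose Fourier coefficients satisfy $\sum|k|^{2\sigma}|\hat f_k|^2<\infty$.

{\bf Example 1.} Let $f(s)=1+|\cos\pi s|^\lambda$ with $\lambda>1/2$. Then $f\in H^\sigma$ for some $\sigma>1$. For all such signals the MLE and BE are asymptotically normal with the rate $\sqrt\ve$, and no signal in $H^1$ admits a better rate (Theorem \ref{T1}).

{\bf Example 2.} Take $\nu\ge1$, an integer $q\ge2\beta/\alpha$, a large constant $B$ and
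\begin{align}\label{lac}
f(s)=B+\sum_{j\ge1}j^2q^{-j/\nu}\cos(2\pi q^js).
\end{align}
Here the rate $\ve^\nu$ is attainable (Theorem \ref{T2}). For $\nu=1$ this signal belongs to every $H^\sigma$ with $\sigma<1$.

{\bf Example 3.} Let $f(s)=1+|\cos\pi s|^{1/2}$ and $\vt T-\frac12\notin\mathbb Z$. Denote by $t_j$ the instants in $(0,T)$ at which $\cos(\pi\vt t)=0$, and put $\Gamma=\frac{\pi\vt}{2b^2}\sum_jY_{t_j}^2$. The errors have the following orders (Theorems \ref{T3} and \ref{T4}).
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c}
&$\Gamma<2$&$2<\Gamma<2+\sqrt3$&$\Gamma>2+\sqrt3$\\ \hline
MLE&$\sqrt{\ve/|\ln\ve|}$&$\ve$&$\ve$\\
BE&$\sqrt{\ve/|\ln\ve|}$&$\ve^{(1+\Gamma-\sqrt{2\Gamma})/2+o_P(1)}$&$\ve$
\end{tabular}
\end{center}
All three events have positive probability. No estimator improves the orders in the MLE row on a set of frequencies of positive measure (Theorem \ref{T5}).

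Several ingredients have predecessors. For deterministic signals with cusps see \cite{CDK}, \cite{DKKN}; there the rate is not random and is the same for the MLE and BE. Logarithmic factors in almost smooth problems go back to \cite{IH}. Davis and Monroe \cite{DM} found that a square-root signal is critical against a Brownian background. They showed that the law of $W_t+c\sqrt{(t-\tau)_+}$, with $\tau$ uniform and independent of $W$, is absolutely continuous with respect to the Wiener measure for $0<c<2$ and singular for $c>\sqrt8$. Our threshold $\Gamma=2$ corresponds to their $\sqrt8$, and an analogue on trees appears in \cite{ACHZ}. The link between Kahane's multiplicative chaos \cite{Ka} and random shifts of Gaussian measures is developed by Shamov \cite{Sh}.

The main new step here is a uniform expansion of the log-likelihood of \eqref{a}, \eqref{b} into a locally quadratic part and a log-correlated part of random strength (Lemma \ref{L6}). The next section prepares it with an exact formula for the difference of two filters.

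\section{Auxiliary results}

Put $\ell=\ln f$ and $L=\ln(1/\ve)$. For $\sigma\ge1$ the inclusions $f\in H^\sigma$ and $\ell\in H^\sigma$ are equivalent. In this section one of the following conditions holds.
\begin{description}
\item[${\cal R}$.] $f\in H^1$.
\item[${\cal C}$.] $\ell(s)=A\chi(s)|s-s_0|^{1/2}+\ell_1(s)$ on $[0,1]$. Here $A\ne0$, $s_0\in(0,1)$, the function $\chi\in C_0^\infty(0,1)$ equals $1$ near $s_0$, and $\ell_1\in H^\sigma$ for some $\sigma>1$.
\end{description}
Example 3 satisfies ${\cal C}$ with $s_0=1/2$ and $A=\sqrt\pi$, because its $\ell_1'$ has bounded variation.

The true value is $\vt$ and the running value is $\theta\in[\alpha,\beta]$. Under ${\cal C}$ we suppose that $\vt T-s_0\notin\mathbb Z$, which excludes finitely many $\vt$. We denote by $t_1<\dots<t_n$ the points of $(0,T)$ with $\vt t_j-s_0\in\mathbb Z$. Note that $n\ge1$.

The positive constants $c,C$ change from line to line and do not depend on $\theta$ or on the (small) $\ve$. The norm and scalar product of $L^2[0,T]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a random process $r$ we write $[r]=(\Ex\|r\|^2)^{1/2}$. Introduce
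\begin{align*}
g(t)=g_\theta(t)=\ell(\theta t)-\ell(\vt t),\qquad h=\frac{\vt(\theta-\vt)}\theta,\qquad \varsigma(t)={\rm sgn}(t)|t|^{-1/2}.
\end{align*}

We say that a family of functions $F$ is of {\it weak type} if ${\rm mes}\{|F|>x\}\le Cx^{-2}$ for all $x>0$. Under either condition the functions $\ell'(\theta\,\cdot)$ on $[0,T]$ are of weak type. Hence $\ell$ and $f$ are H\"older of order $1/2$, and
\begin{align}\label{hol}
|g_\theta(t)-g_{\theta'}(t)|\le C\sqrt{|\theta-\theta'|\,t}.
\end{align}
For periodic $F\in L^2$ the map $\theta\mapsto F(\theta\,\cdot)\in L^2[0,T]$ is continuous. For $F\in H^1$ it is continuously differentiable, with derivative $tF'(\theta t)$. Cutting the Fourier series at $|k|=1/|\theta-\theta'|$ gives
\begin{align}\label{dil}
\|F(\theta\,\cdot)-F(\theta'\,\cdot)\|\le C_F|\theta-\theta'|^\sigma,\qquad F\in H^\sigma,\quad0<\sigma\le1.
\end{align}

Under ${\cal C}$ fix a small $r_0>0$. For $\theta$ near $\vt$ and $|t-t_j|\le r_0$ we have
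\begin{align}\label{cusp}
\ell(\theta t)=A\sqrt\theta\,|t-t_j+x_j|^{1/2}+\ell_1(\theta t),\qquad x_j=t_jh/\vt.
\end{align}
Thus $\ell(\theta t)$ differs from $A\sqrt\vt\sum_j|t-t_j+x_j|^{1/2}\1_{\{|t-t_j|\le r_0\}}$ by a Lipschitz $L^2$-valued function of $\theta$. Direct integration gives, for $\theta,\theta'$ near $\vt$,
\begin{align}\label{log}
\|g_\theta-g_{\theta'}\|^2\asymp(\theta-\theta')^2\ln\frac1{|\theta-\theta'|}.
\end{align}
Under either condition
\begin{align}\label{id}
\|g_\theta\|\ge c|\theta-\vt|,\qquad\theta\in[\alpha,\beta].
\end{align}
Near $\vt$ this follows from differentiability or from \eqref{log}. Elsewhere it follows by compactness. Indeed, $g_\theta=0$ with $\theta\ne\vt$ would give $f(s)=f(xs)$ on $[0,1]$ for some $x<1$, and $f$ would be constant.

Define ${\cal K}F(t)=\ve^{-1}\int_0^te^{-c(t-s)/\ve}|F(s)|\,\dd s$. By Young's inequality $\|{\cal K}F\|\le C\|F\|$. If $F$ is of weak type, its part where $|F|\le\ve^{-1/2}$ has $L^2$ norm $O(\sqrt L)$, and the rest has $L^1$ norm $O(\sqrt\ve)$. For such $F$, therefore,
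\begin{align}\label{K}
\|{\cal K}F\|\le C\sqrt L,\qquad\|{\cal K}F\|_\infty\le C\ve^{-1/2}.
\end{align}

Let $\gamma(\theta,t)$ be the mean square error of the filter and $k_\theta(t)=\gamma(\theta,t)f(\theta t)/\ve$. The filtering equations (\cite{LS}, Theorem 10.1) are
\begin{align}
\dd m(\theta,t)&=-am(\theta,t)\,\dd t+\ve^{-1}k_\theta(t)\left[\dd X_t-M(\theta,t)\,\dd t\right],&m(\theta,0)&=y_0,\label{kf}\\
\partial_t\gamma(\theta,t)&=-2a\gamma(\theta,t)-k_\theta(t)^2+b^2,&\gamma(\theta,0)&=0.\label{ric}
\end{align}
The innovation $\dd\bar W_t=\ve^{-1}[\dd X_t-M(\vt,t)\dd t]$ is a Wiener process, and $m_t=m(\vt,t)$ satisfies $\dd m_t=-am_t\dd t+k_\vt(t)\dd\bar W_t$.

\begin{lemma}\label{L1}
Let $\bar k(t)=b\tanh(bf(0)t/\ve)$. Then
\begin{align*}
0\le k_\theta\le C,\qquad\|k_\theta-\bar k\|_\infty\le C\sqrt\ve,\qquad\|k_\theta-\bar k\|\le C\ve\sqrt L.
\end{align*}
\end{lemma}
{\bf Proof.} From \eqref{ric} we get $0\le\gamma\le b\ve/\min f$. The difference $z=k_\theta-\bar k$ vanishes at $0$ and solves $z'=-\ve^{-1}f(\theta t)(k_\theta+\bar k)z+F$, where
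\begin{align*}
F=\left(\theta\ell'(\theta t)-2a\right)k_\theta+\ve^{-1}\left(f(\theta t)-f(0)\right)(b^2-\bar k^2).
\end{align*}
The last term is bounded by $C\ve^{-1}\sqrt t\,e^{-ct/\ve}\le Ct^{-1/2}$, so $F$ is of weak type. Since $\int_s^t\bar k\ge b(t-s)-C\ve$, we have $|z|\le C\ve{\cal K}F$. It remains to apply \eqref{K}. \hfill$\square$

Put $Z(\theta)=V(\theta,X^T)/V(\vt,X^T)$ and ${\cal L}(r)=\int_0^Tr_t\,\dd\bar W_t-\frac12\|r\|^2$. Introduce the kernel
\begin{align*}
K_\theta(t,s)=\frac{f(\theta t)}\ve\exp\left\{-\int_s^t\left(a+\frac{k_\theta(x)f(\theta x)}\ve\right)\dd x\right\},\qquad s\le t.
\end{align*}
By Lemma \ref{L1} we have $K_\theta\le C\ve^{-1}e^{-c(t-s)/\ve}$, and $K_\theta\ge c/\ve$ for $t-s\le\ve$.

\begin{lemma}\label{L2}
We have $\ln Z(\theta)={\cal L}(\rho)$, where $\rho=\rho^{(1)}+\rho^{(2)}$,
\begin{align*}
\rho^{(1)}_t=\int_0^tK_\theta(t,s)e^{-g(s)}g'(s)\,m_s\,\dd s,\qquad\rho^{(2)}_t=\int_0^tK_\theta(t,s)\,d_\theta(s)\,\dd\bar W_s
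\end{align*}
and $d_\theta=k_\theta-e^{-g}k_\vt$. Moreover,
\begin{align}\label{rho}
[\rho^{(1)}]\le C\|{\cal K}g'\|\le C\sqrt L,\qquad\|d_\theta-b(1-e^{-g})\|\le C\ve\sqrt L.
\end{align}
\end{lemma}
{\bf Proof.} The identity $\ln Z={\cal L}(\rho)$ holds with
$\rho_t=\ve^{-1}(M(\theta,t)-M(\vt,t))=\ve^{-1}f(\theta t)z_t$, where $z_t=m(\theta,t)-e^{-g(t)}m_t$. By \eqref{kf},
\begin{align*}
\dd z_t=-\left(a+\ve^{-1}k_\theta(t)f(\theta t)\right)z_t\,\dd t+e^{-g(t)}g'(t)m_t\,\dd t+d_\theta(t)\,\dd\bar W_t,\qquad z_0=0.
\end{align*}
Solving this equation gives the representation. The first bound in \eqref{rho} follows from $\Ex m_s^2\le C$, Minkowski's inequality and \eqref{K}. The second follows from Lemma \ref{L1} and $|(b-\bar k)(1-e^{-g})|\le C\sqrt t\,e^{-ct/\ve}$. \hfill$\square$

We record three elementary facts. First, let $r_t=\int_0^tK(t,s)F(s)\dd\bar W_s$, where $K,F$ are deterministic and $|K|\le\ve^{-1}e^{-c(t-s)/\ve}$. Then for deterministic $\phi$
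\begin{align}\label{sto}
[r]^2\le C\|F\|^2/\ve,\qquad\Ex\langle r,\phi\rangle^2\le C\|F\|_\infty^2\|\phi\|^2.
\end{align}
Second, a Gaussian process $r$ with covariance operator $\Sigma$ satisfies
\begin{align}\label{var}
{\rm Var}\,\|r\|^2=2\,{\rm tr}\,\Sigma^2+4\langle\Sigma\,\Ex r,\Ex r\rangle\le4\|\Sigma\|_{\rm op}[r]^2.
\end{align}
Third, for adapted jointly Gaussian processes $r,\tilde r$,
\begin{align}\label{stab}
\left(\Ex|{\cal L}(r)-{\cal L}(\tilde r)|^2\right)^{1/2}\le C[r-\tilde r]\left(1+[r]+[\tilde r]\right).
\end{align}

The next lemma turns mean square estimates into uniform ones.

\begin{lemma}\label{L3}
Let $S(\theta)=S_\ve(\theta)$ be a continuous process on a subinterval of $[\alpha,\beta]$, with values in the sum of the Wiener chaoses of orders $0,1,2$. Suppose that $\Ex|S(\theta)-S(\theta')|^2\le\ve^{-C}|\theta-\theta'|$. Then, with probability tending to $1$,
\begin{align*}
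|S(\theta)|\le L^2\left(\Ex S(\theta)^2\right)^{1/2}+\ve\qquad\text{for all }\theta.
\end{align*}
\end{lemma}
{\bf Proof.} Such variables satisfy $(\Ex|S|^x)^{1/x}\le x(\Ex S^2)^{1/2}$ for $x\ge2$ (\cite{J}, Chapter 5). So for a fixed $\theta$ the bound without the term $\ve$ fails with probability at most $e^{-cL^2}$. With probability tending to $1$ it therefore holds on a grid of step $\ve^B$, for any fixed $B$. By Kolmogorov's criterion the H\"older constant of order $1/4$ of $S$ has expectation at most $\ve^{-C}$. For large $B$, with probability tending to $1$, both sides of the bound vary by less than $\ve/2$ between neighbouring nodes. \hfill$\square$

The lemma applies to $\ln Z$. Indeed, the differences of the solutions of \eqref{ric}, and then of \eqref{kf}, at $\theta$ and $\theta'$ solve linear equations with nonpositive coefficients. By \eqref{hol} their forcing terms are $O(\ve^{-C}|\theta-\theta'|^{1/2})$ in mean square. Hence $[M(\theta,\cdot)-M(\theta',\cdot)]^2\le\ve^{-C}|\theta-\theta'|$, and \eqref{stab} gives the required modulus.

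\begin{lemma}\label{L4}
Let $J=\{\theta:|\theta-\vt|\le\sqrt\ve L^3\}$. With probability tending to $1$ we have $\ln Z(\theta)\le-cL^6$ for all $\theta\notin J$.
\end{lemma}
{\bf Proof.} We have $[\rho^{(2)}]^2\ge c\ve^{-1}\int_0^{T-\ve}d_\theta^2\,\dd s$. By \eqref{rho} and \eqref{id}, outside $J$,
\begin{align*}
[\rho]\ge c|\theta-\vt|/\sqrt\ve-C\sqrt L\ge cL^3.
\end{align*}
By \eqref{rho} and \eqref{sto} the covariance operator of $\rho$ has norm at most $CL$. So \eqref{var} gives ${\rm Var}\ln Z\le CL[\rho]^2$. Lemma \ref{L3}, applied to $\ln Z-\Ex\ln Z$, yields $\ln Z\le-\frac12[\rho]^2+CL^{5/2}[\rho]+\ve$. \hfill$\square$

A quantity is called {\it negligible} if it tends to zero faster than every power of $1/L$, uniformly on $J$. On $J$ we have $\theta-\vt=h(1+o(1))$, $\|g\|^2\le C\ve L^7$ and $[\rho]\le CL^4$, and $\|g\|_\infty$ is negligible. Put
\begin{align*}
\varphi&=\sqrt\ve,&{\rm I}&={\rm I}_0(\vt)&&\text{under }{\cal R},\\
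\varphi&=\sqrt{\ve/L},&{\rm I}&=\frac{bf(s_0)A^2}{8\vt}\sum_{j=1}^nt_j^2&&\text{under }{\cal C}.
\end{align*}
Write $g^u$ for the function $g_\theta$ with $h=\varphi u$. With $\kappa_s=bf(\vt s)$ define
\begin{align*}
RF(t)=\int_0^t\frac{\kappa_s}\ve e^{-\kappa_s(t-s)/\ve}F(s)\,\dd\bar W_s,\qquad\Xi(u)=\int_0^TRg^u\,\dd\bar W-\frac12[Rg^u]^2.
\end{align*}

\begin{lemma}\label{L5}
The quantities $[\rho^{(2)}-Rg]$ and $\Ex|{\cal L}(Rg^u)-\Xi(u)|^2$ are negligible. Further,
\begin{align}
\Xi(u)&=u\Delta_\ve-{\rm I}u^2/2+o_P(1)&&\text{uniformly on compacts},\label{Xa}\\
\Xi(u)&\le O_P(1)-cu^2&&\text{uniformly on }J.\label{Xb}
\end{align}
Here $\Delta_\ve\Longrightarrow{\cal N}(0,{\rm I})$, and $\Delta_\ve$ is asymptotically independent of any fixed finite set of Wiener integrals with respect to $\bar W$.
\end{lemma}
{\bf Proof.} By \eqref{rho} and \eqref{sto}, replacing $d_\theta$ by $bg$ in $\rho^{(2)}$ makes a negligible error. So does discarding $s<\sqrt\ve$ in $\rho^{(2)}$ and $Rg$, since $\int_0^{\sqrt\ve}g^2\dd s\le C|h|\ve$. For $\sqrt\ve\le s\le x\le t$, Lemma \ref{L1} gives $|k_\theta(x)f(\theta x)-\kappa_s|\le C(\ve+|h|+t-s)^{1/2}$. Absorbing powers of $(t-s)/\ve$ in the exponential, we obtain
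\begin{align}\label{ker}
\left|bK_\theta(t,s)-\frac{\kappa_s}\ve e^{-\kappa_s(t-s)/\ve}\right|\le C(\ve+|h|)^{1/2}\,\ve^{-1}e^{-c(t-s)/\ve}.
\end{align}
With \eqref{sto} this proves the first assertion. The second follows from \eqref{sto} and \eqref{var}.

The It\^o isometry gives
\begin{align}\label{iso}
[RF]^2=\frac1{2\ve}\int_0^T\kappa_sF(s)^2\,\dd s+O(\|F\|_\infty^2).
\end{align}
Under ${\cal R}$ let $g^\circ=g^1$. Under ${\cal C}$ let
\begin{align*}
\eta=\sqrt\ve\,e^{\sqrt L},\qquad g^\circ(t)=\frac{A\varphi}{2\sqrt\vt}\sum_jt_j\,\varsigma(t-t_j)\,\1_{\{2\eta<|t-t_j|\le r_0\}}.
\end{align*}
In both cases, for fixed $u$,
\begin{align*}
\|g^\circ\|_\infty\to0,\qquad[Rg^\circ]^2\to{\rm I},\qquad\|g^u-ug^\circ\|^2=o(\ve).
\end{align*}
Under ${\cal R}$ this follows from differentiability in $L^2$. Under ${\cal C}$ we use $2\ln(1/\eta)\sim L$ and \eqref{cusp}, which gives $\|g^u-ug^\circ\|^2=O(\varphi^2\ln(\eta/\varphi))=O(\ve/\sqrt L)$.

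Thus \eqref{Xa} holds for each $u$, with $\Delta_\ve=\int Rg^\circ\dd\bar W$. By \eqref{sto} and \eqref{var}, $\|xRg^\circ+\phi\|^2\to x^2{\rm I}+\|\phi\|^2$ in probability for all real $x$ and deterministic $\phi$. An It\^o integral whose quadratic variation tends in probability to a constant is asymptotically normal with this variance (\cite{K94}, Lemma 1.8). This proves the statements on $\Delta_\ve$.

Finally, \eqref{dil}, \eqref{log} and \eqref{id} give $\|g^u\|^2\ge c\ve u^2$, and $\|g^u-g^{u'}\|^2\le C\ve|u-u'|^{3/2}$ for $|u-u'|\le1$. By Kolmogorov's criterion the processes $S(u)=\int Rg^u\dd\bar W$ are tight on compacts, and their oscillations on unit intervals have bounded expectations. The functions $u\mapsto[Rg^u]$ are equicontinuous. Hence \eqref{Xa} is uniform on compacts. Summing over dyadic intervals gives $\sup_u|S(u)|/(1+|u|^{3/2})=O_P(1)$. Since $[Rg^u]^2\ge cu^2-C$ by \eqref{iso}, we get \eqref{Xb}. \hfill$\square$

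\section{Main results}

We begin with the signals for which the rate $\sqrt\ve$ cannot be improved.

\begin{theorem}\label{T1}
Let $f\in H^1$ and $\vt\in\Theta$. The model is locally asymptotically normal (LAN) at $\vt$ with the rate $\sqrt\ve$ and the information \eqref{I0}. For any estimators $\bar\vt_\ve$ and any $\delta>0$,
\begin{align}\label{haj}
\liminf_{\ve\to0}\sup_{|\theta-\vt|<\delta}\Ex_\theta\,w\left(\frac{\bar\vt_\ve-\theta}{\sqrt\ve}\right)\ge\Ex\,w(\zeta_0),\qquad\zeta_0\sim{\cal N}\left(0,{\rm I}_0(\vt)^{-1}\right).
\end{align}
Here $w$ is any bounded, continuous, even function, nondecreasing on $[0,\infty)$, with $w(0)=0$. If $f\in H^\sigma$ for some $\sigma>1$, then
\begin{align*}
\frac{\hat\vt_\ve-\vt}{\sqrt\ve}\Longrightarrow\zeta_0,\qquad\frac{\tilde\vt_\ve-\vt}{\sqrt\ve}\Longrightarrow\zeta_0.
\end{align*}
\end{theorem}
{\bf Proof.} Let $\theta=\vt+\sqrt\ve u_\ve$ with bounded $u_\ve$. Then $[\rho^{(1)}]\le C\|g'\|\to0$ and $[Rg]=O(1)$. By \eqref{stab} and Lemma \ref{L5},
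\begin{align}\label{lan}
\ln Z(\vt+\sqrt\ve u_\ve)=u_\ve\Delta_\ve-{\rm I}_0(\vt)u_\ve^2/2+o_P(1).
\end{align}
This is LAN, and \eqref{haj} is H\'ajek's bound for LAN families (\cite{IH}, Theorem II.12.1).

If $\sigma>1$, then $\|g'\|$ is negligible by \eqref{dil}. So \eqref{stab} and Lemmas \ref{L3} and \ref{L5} give $\sup_J|\ln Z-\Xi|=o_P(1)$. By Lemma \ref{L4} and \eqref{Xb}, the maximum of $Z$ and the integrals defining the BE can be restricted to compact sets of $u$. Then \eqref{Xa} shows that both normalized errors equal $\Delta_\ve/{\rm I}_0(\vt)+o_P(1)$. \hfill$\square$

Call an exponent $\nu$ {\it attainable} for $f$ if there are estimators with $\bar\vt_\ve-\vt=O_P(\ve^\nu)$ for every $\vt\in\Theta$. Let $\nu^*(\sigma)$ be the supremum of the attainable exponents over all continuous, positive, nonconstant $f\in H^\sigma$.

\begin{theorem}\label{T2}
We have
\begin{align*}
\nu^*(\sigma)=\frac12\quad\text{for }\sigma\ge1,\qquad\qquad\nu^*(\sigma)=\frac1\sigma\quad\text{for }0<\sigma<1.
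\end{align*}
For every $\nu\ge1$ the exponent $\nu$ is attainable for the signal \eqref{lac}.
\end{theorem}
{\bf Proof.} Take $r=r_\ve=o(\sqrt\ve)$ if $\sigma\ge1$, and $r=o(\ve^{1/\sigma})$ if $\sigma<1$. For every $\vt$ the total variation distance between the laws of $X^T$ at $\vt$ and $\vt+r$ tends to zero. In the first case this follows from \eqref{lan}. In the second case, by Girsanov's theorem and \eqref{dil}, even the laws of the pair $(X,Y)$ have Kullback-Leibler divergence at most $Cr^{2\sigma}/\ve^2$. Hence
\begin{align*}
\Pb_\vt\left(|\bar\vt_\ve-\vt|<r/2\right)+\Pb_{\vt+r}\left(|\bar\vt_\ve-\vt-r|<r/2\right)\le1+o(1).
\end{align*}
Integrate over a compact subinterval of $\Theta$. By dominated convergence the error cannot be $o_P(r)$ for all $\vt$. This proves the upper bounds on $\nu^*$. The exponent $1/2$ is attainable for smooth $f$ by Theorem \ref{T1}.

The signal \eqref{lac} belongs to $H^\sigma$ for $\sigma<1/\nu$, so it remains to prove the last assertion. Choose $N=q^j$ with $N\le\ve^{-\nu}<qN$. Let $\bar\vt_\ve$ maximize $|S(\theta)|$ on $[\alpha,\beta]$, where
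\begin{align*}
S(\theta)=\int_0^Te^{-2\pi{\rm i}N\theta t}\,\dd X_t,\qquad\text{and put}\qquad\hat Y(x)=\int_0^Te^{-2\pi{\rm i}xt}Y_t\,\dd t.
\end{align*}
The integrals of $e^{-2\pi{\rm i}xt}$ with respect to $\dd W_t$ and $\dd V_t$ are a.s. $O(\ln|x|)$ as $|x|\to\infty$, since their maxima over unit intervals have uniformly Gaussian tails. Integration by parts then gives $\hat Y(x)=O(|x|^{-1}\ln|x|)$.

Substitute \eqref{lac} into $S$. As $q\ge2\beta/\alpha$, all the arguments of $\hat Y$ that appear, except $N(\theta-\vt)$, have modulus at least $N\alpha/2$. Hence a.s., uniformly in $\theta$,
\begin{align*}
S(\theta)=\frac{j^2}{2N^{1/\nu}}\hat Y(N(\theta-\vt))+O\left(\frac jN+\ve j\right)=\frac{j^2}{2N^{1/\nu}}\left[\hat Y(N(\theta-\vt))+O(1/j)\right].
\end{align*}
Since $\hat Y(0)\ne0$ a.s. and $\hat Y$ vanishes at infinity, $N(\bar\vt_\ve-\vt)$ is a.s. bounded as $\ve\to0$. \hfill$\square$

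\bigskip

In the rest of this section condition ${\cal C}$ holds, so $\varphi=\sqrt{\ve/L}$. Such a signal belongs to all $H^\sigma$ with $\sigma<1$, but not to $H^1$. Put $\kappa=bf(s_0)$ and
\begin{align*}
\xi_j=\frac Ab\sqrt{\frac\vt2}\;Y_{t_j},\qquad\Gamma=\Gamma(\vt)=\sum_{j=1}^n\xi_j^2,\qquad\tau=\Gamma-\sqrt{2\Gamma},\qquad\lambda_j=\frac{\kappa t_j}\vt.
\end{align*}
The Gaussian vector $\xi=(\xi_j)$ is nondegenerate. We have $\tau>0$ iff $\Gamma>2$, and $\tau>1$ iff $\Gamma>2+\sqrt3$. The function
\begin{align*}
\Phi(x)=2\int_0^\infty\frac{1-\cos xz}{z(1+z^2)}\,\dd z
\end{align*}
is Lipschitz, and $\Phi(x)-2\ln(|x|\vee1)$ is bounded and has a limit at infinity. Let $G_1,\dots,G_n$ be continuous centered Gaussian processes, independent of each other and of $\xi$, with $G_j(0)=0$ and $\Ex(G_j(x)-G_j(x'))^2=\Phi(x-x')$. Define
\begin{align*}
\Lambda(v)=\sum_{j=1}^n\left[\xi_jG_j(\lambda_jv)-\frac{\xi_j^2}2\Phi(\lambda_jv)\right],\qquad v\in\mathbb R.
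\end{align*}
A limit statement {\it on an event} refers to the conditional probability given this event, on both sides of the limit.

\begin{theorem}\label{T3}
Let ${\cal C}$ hold and $\vt T-s_0\notin\mathbb Z$. On $\{\Gamma>2\}$ the process $\Lambda$ has a.s. a unique point of maximum $\hat v$, and
\begin{align*}
\frac{\hat\vt_\ve-\vt}\ve\Longrightarrow\hat v.
\end{align*}
On $\{\Gamma<2\}$ both $|\hat\vt_\ve-\vt|/\varphi$ and its inverse are bounded in probability.
\end{theorem}
{\bf Proof.} We first find the contribution of $\rho^{(1)}$ to the likelihood.

\begin{lemma}\label{L6}
On an extended probability space there is, for each $\ve$, a copy $(\xi^\circ,\Lambda^\circ)$ of $(\xi,\Lambda)$ such that $\xi^\circ-\xi\to0$ in probability and, for every $B>0$,
\begin{align}\label{main}
\sup_{\theta\in J}\left|\ln Z(\theta)-\Lambda^\circ(h/\ve)-\Xi(h/\varphi)\right|=o_P(L^{-B}).
\end{align}
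Moreover, $\Delta_\ve=\Delta^\circ_\ve+o_P(1)$, where the pair $(\xi^\circ,\Delta_\ve^\circ)$ is independent of the processes $G_j$ entering $\Lambda^\circ$, and $\Delta^\circ_\ve$ is asymptotically independent of $\xi^\circ$.
\end{lemma}
{\bf Proof.} Introduce the windows $T_j=[t_j-\eta,t_j+\eta]$ and the functions $D_j(s)=\varsigma(s-t_j+x_j)-\varsigma(s-t_j)$. The ratio $|h|/\eta$ is negligible. By \eqref{cusp},
\begin{align*}
g'=\frac{A\sqrt\vt}2\sum_jD_j\1_{T_j}+F,
\end{align*}
where $\|{\cal K}F\|$ is negligible. Indeed, $F$ has three parts.
\begin{itemize}
\item The part coming from $\ell_1$ has negligible norm by \eqref{dil}.
\item The part coming from $\sqrt\theta-\sqrt\vt$ inside the windows is $h$ times a function of weak type.
\item The rest lies outside the windows and is bounded by $C|h|\max_j|s-t_j|^{-3/2}$, so its norm is $O(|h|/\eta)$.
\end{itemize}

Let $E(t)=(\kappa/\ve)e^{-\kappa t/\ve}\1_{\{t>0\}}$. For $s\in T_j$ we have $\Ex(e^{-g(s)}m_s-m_{t_j-\eta})^2\le C\eta$ and, by \eqref{ker},
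\begin{align*}
|bK_\theta(t,s)-E(t-s)|\le C\sqrt\eta\,\ve^{-1}e^{-c(t-s)/\ve}.
\end{align*}
By \eqref{K}, making these two replacements in $\rho^{(1)}$ costs $O(\sqrt{\eta L})$ in the norm $[\,\cdot\,]$.

Put $\psi_j=2^{-1/2}E*D_j$, the convolution being on $\mathbb R$. The $L^2$ norm of $D_j$ on $\{|s-t_j|>\eta/2\}$ is $O(|h|/\eta)$, and $E$ is exponentially small beyond $\eta/2$. So $E*(D_j\1_{\mathbb R\setminus T_j})$ and $\psi_j\1_{\mathbb R\setminus T_j}$ are negligible in $L^2(\mathbb R)$. Therefore $[\rho^{(1)}-\tilde\rho]$ is negligible, where
\begin{align*}
\tilde\rho=\sum_j\xi_j'\,\psi_j\1_{T_j},\qquad\xi'_j=\frac Ab\sqrt{\frac\vt2}\;m_{t_j-\eta}.
\end{align*}
The process $\tilde\rho$ is adapted and Gaussian. By \eqref{sto} and H\"older's inequality, $\langle\tilde\rho,Rg\rangle$ is negligible in mean square. Hence \eqref{stab} and Lemma \ref{L5} give, up to an error negligible in mean square,
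\begin{align}\label{pre}
\ln Z(\theta)=\sum_j\left[\xi_j'\int_{T_j}\psi_j\,\dd\bar W-\frac{\xi_j'^2}2\int_{T_j}\psi_j^2\,\dd t\right]+\Xi(h/\varphi).
\end{align}

With $r=\kappa(t-t_j)/\ve$ and $v=h/\ve$ we have
\begin{align*}
\psi_j(t)=\sqrt{\kappa/\ve}\,\left[\psi(r+\lambda_jv)-\psi(r)\right],\qquad\psi(r)=\frac1{\sqrt2}\int_0^\infty e^{-z}\varsigma(r-z)\,\dd z.
\end{align*}
The Fourier transform of $\psi$ has squared modulus $\pi|z|^{-1}(1+z^2)^{-1}$. By Plancherel's identity, $\int[\psi(r+x)-\psi(r)]^2\dd r=\Phi(x)$.

Define $B_j(r)=\sqrt{\kappa/\ve}\,(\bar W_{t_j+\ve r/\kappa}-\bar W_{t_j})$ for $|r|\le\kappa\eta/\ve$. Extend each $B_j$ to a two-sided Wiener process by new independent increments, and put
\begin{align*}
G_j(x)=\int[\psi(r+x)-\psi(r)]\,\dd B_j(r).
\end{align*}
Let $W^\circ$ be obtained from $\bar W$ by replacing its increments in the windows by further independent ones. Then $W^\circ,B_1,\dots,B_n$ are independent. Let $Y^\circ$ solve \eqref{b} with $W^\circ$ in place of $V$. Build $\xi^\circ$ from $Y^\circ$, and $\Lambda^\circ$ from $\xi^\circ$ and the $G_j$.

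Since $\|k_\vt-b\|^2\le C\ve$, we have $\Ex(\xi_j'-\xi_j^\circ)^2\le C\eta$. Since $\gamma\le C\ve$, we also have $\Ex(\xi_j'-\xi_j)^2\le C\eta$. Thus the sum in \eqref{pre} differs from $\Lambda^\circ(v)$ by an error negligible in mean square. The processes $\ln Z$, $\Lambda^\circ(h/\ve)$ and $\Xi(h/\varphi)$ satisfy the assumptions of Lemma \ref{L3}. Applying it to their difference proves \eqref{main}.

Finally, $g^\circ$ vanishes within distance $\eta$ of the windows. So $Rg^\circ$ is a functional of $W^\circ$ and is exponentially small on the windows. Put $\Delta^\circ_\ve=\int Rg^\circ\dd W^\circ$. The pair $(\Delta_\ve^\circ,W^\circ)$ has the law of $(\Delta_\ve,\bar W)$, and Lemma \ref{L5} gives the last assertion. \hfill$\square$

The law of $\Gamma$ has no atoms, so the events in our theorems may be defined through $\xi^\circ$. From now on we write $\xi,\Lambda$ for $\xi^\circ,\Lambda^\circ$. We study $\Lambda$ conditionally on $\xi$, with constants depending on $\xi$. As the law of $\xi$ does not depend on $\ve$, conditional $O_P$ and $o_P$ statements imply unconditional ones.

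Given $\xi$, we have $\Lambda=\sqrt\Gamma\,G-\Gamma\Psi/2$. Here $G$ is centered Gaussian with stationary increments, and its variance $\Psi(v)=\Gamma^{-1}\sum_j\xi_j^2\Phi(\lambda_jv)$ has the properties listed above for $\Phi$. Fix a smooth even probability density $\varrho$ supported in $[-1,1]$. For $U\ge1$ put
\begin{align*}
N_U=\int G(Ux)\varrho(x)\,\dd x,\qquad{\cal G}_U(u)=G(Uu)-N_U,\qquad\omega(u)=\int\ln|u-x|\,\varrho(x)\,\dd x,
\end{align*}
and $\bar\omega=\int\omega\varrho$. The covariance of the integrals of $G$ against two measures of total mass zero is the double integral of $-\Psi(x-x')/2$. Hence the covariance of ${\cal G}_U$ is
\begin{align}\label{cov}
C_U(u,u')=-\ln\left(|u-u'|\vee U^{-1}\right)+\omega(u)+\omega(u')-\bar\omega+O(1).
\end{align}
The remainder is uniformly bounded. For each $\delta>0$ it tends to zero as $U\to\infty$, uniformly on $|u-u'|\ge\delta$. It follows from \eqref{cov} that
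\begin{align}\label{NU}
\Ex(N_U-N_{U'})^2\le C+|\ln(U/U')|,\qquad\text{and so}\quad N_U=O_P(\sqrt{\ln U})\ \text{ as }U\to\infty.
\end{align}
Let $\Lambda^*(U)$ be the maximum of $\Lambda$ over $U\le|v|\le2U$, and let ${\cal I}(U)$ be the integral of $e^\Lambda$ over this set.

\begin{lemma}\label{L7}
There is $U_0\ge e$ with the following property. For each $\delta>0$, all $U\ge U_0$ and all integers $i$ with $2^iU\ge U_0$,
\begin{align}
\Lambda^*(U)&=-\tau\ln U+\sqrt\Gamma N_U-\tfrac34\sqrt{2\Gamma}\ln\ln U+O_P(1),\label{m1}\\
\Lambda^*(2^iU)&\le\Lambda^*(U)-\tau i\ln2+\delta|i|+O_P(1),\label{m2}\\
\ln{\cal I}(2^iU)&\le-\tau\ln(2^iU)+\sqrt\Gamma N_U+\delta|i|+O_P(1)\qquad\text{if }\Gamma>2.\label{m3}
\end{align}
The terms $O_P(1)$ do not depend on $i$ and are tight in $U$.
\end{lemma}
{\bf Proof.} We use Theorem 1.1 of Acosta \cite{A} in dimension one. It concerns centered Gaussian processes on a unit interval with covariance $-\ln(|u-u'|\vee U^{-1})+O(1)$, whose increments have variance at most $CU|u-u'|$ for $|u-u'|\le1/U$. It states that for large $U$ the deviation of the maximum from $\sqrt2\ln U-\frac3{2\sqrt2}\ln\ln U$ exceeds $x$ in modulus with probability at most $Ce^{-cx}$.

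The theorem applies to ${\cal G}_U$ on $[1,2]$ and on $[-2,-1]$. On these intervals
\begin{align*}
\Lambda(Uu)=\sqrt\Gamma\left({\cal G}_U(u)+N_U\right)-\Gamma\ln U+O(1).
\end{align*}
This gives \eqref{m1}, with a remainder having uniformly exponential tails. If $\Gamma>2$, we use on the same intervals
\begin{align*}
e^{\sqrt\Gamma{\cal G}_U(u)}\le e^{(\sqrt\Gamma-\sqrt2)\max{\cal G}_U}\,e^{\sqrt2{\cal G}_U(u)},\qquad\Ex e^{\sqrt2{\cal G}_U(u)}\le CU.
\end{align*}
By Markov's inequality, $\ln{\cal I}(U)+\tau\ln U-\sqrt\Gamma N_U$ has a uniformly exponential upper tail. Now \eqref{m2} and \eqref{m3} follow from a union bound over $i$, from \eqref{NU}, and from $|\ln\ln(2^iU)-\ln\ln U|\le\ln(1+|i|)$. \hfill$\square$

We return to the theorem. By Lemma \ref{L4}, $\hat\vt_\ve\in J$ with probability tending to $1$.

Let $\Gamma>2$. Then \eqref{m2} with $U=U_0$ shows that $\Lambda(v)\to-\infty$ a.s. as $|v|\to\infty$. The point of maximum is unique, because a continuous Gaussian process with nondegenerate increments a.s. has at most one (\cite{KP}, Lemma 2.6). The term $\Xi(\ve v/\varphi)$ in \eqref{main} is bounded above by $O_P(1)$ on $J$, and it tends to zero uniformly for bounded $v$. The convergence of the point of maximum follows.

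Let $\Gamma<2$, so $\tau<0$, and put $U=\varphi/\ve$. By \eqref{main} and \eqref{Xa}, the maximum of $\ln Z$ over $\varphi\le|h|\le2\varphi$ is $\Lambda^*(U)+O_P(1)$. By \eqref{m1} it tends to $+\infty$, whereas $\ln Z=O_P(1)$ on $|h|\le2U_0\ve$. By \eqref{Xb} and \eqref{m2}, the maximum over the part of $J$ where $2^i\varphi\le|h|\le2^{i+1}\varphi$ is at most
\begin{align*}
\Lambda^*(U)+|\tau|\,i\ln2+\delta|i|-c4^i+O_P(1).
\end{align*}
For $\delta<|\tau|\ln2$ the sum of the terms containing $i$ tends to $-\infty$ as $i\to\pm\infty$. So the index $i$ of the set containing the MLE is bounded in probability. Theorem \ref{T3} is proved. \hfill$\square$

\bigskip

To describe the posterior distribution we need Gaussian multiplicative chaos \cite{Ka}, \cite{RV}, \cite{Be}. Let ${\cal G}$ be the centered generalized Gaussian process with covariance $-\ln|u-u'|+\omega(u)+\omega(u')-\bar\omega$. Let $\tilde{\cal G}_U$ be its convolution with $U\varrho(U\cdot)$. For a fixed $\Gamma\in(0,2)$ the measures
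\begin{align}\label{gmc}
\exp\left\{\sqrt\Gamma\,\tilde{\cal G}_U(u)-\frac\Gamma2\Ex\,\tilde{\cal G}_U(u)^2\right\}\dd u
\end{align}
converge vaguely in probability to a random measure $\mu$. Almost surely $\mu$ has no atoms, charges every interval and is singular. Take ${\cal G}$, $\xi$ and $\Delta\sim{\cal N}(0,{\rm I})$ independent. On $\{\Gamma<2\}$ define the probability measure
\begin{align*}
\Pi(\dd u)\ \propto\ |u|^{-\Gamma}\exp\left\{\Gamma\omega(u)+u\Delta-{\rm I}u^2/2\right\}\mu(\dd u).
\end{align*}
The proof below shows that the total mass and the first moment are finite.

\begin{theorem}\label{T4}
Let ${\cal C}$ hold and $\vt T-s_0\notin\mathbb Z$. On $\{\Gamma<2\}$ the posterior law of $(\theta-\vt)/\varphi$ converges in distribution to $\Pi$. On $\{\Gamma>2\}$ the posterior law of $(\theta-\vt)/\ve$ converges in distribution to the law with density $e^{\Lambda}/\int e^\Lambda$. Both convergences are for the weak topology. The BE satisfies
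\begin{align*}
\frac{\tilde\vt_\ve-\vt}\varphi&\Longrightarrow\int u\,\Pi(\dd u)&&\text{on }\{\Gamma<2\},\\
\frac{\ln|\tilde\vt_\ve-\vt|}{\ln\ve}&\stackrel{P}\longrightarrow\frac{1+\Gamma-\sqrt{2\Gamma}}2&&\text{on }\{2<\Gamma<2+\sqrt3\},\\
\frac{\tilde\vt_\ve-\vt}\ve&\Longrightarrow\frac{\int ve^{\Lambda(v)}\dd v}{\int e^{\Lambda(v)}\dd v}&&\text{on }\{\Gamma>2+\sqrt3\}.
\end{align*}
\end{theorem}
{\bf Proof.} By \eqref{main}, $\ve^{-1}\int_{|h|\le\ve}Z\,\dd\theta$ is bounded away from zero in probability. Lemma \ref{L4} therefore lets us restrict all integrals to $J$, with an error smaller than any power of $\ve$. On $J$ we have $p(\theta)\dd\theta=p(\vt)(1+o(1))\dd h$. Put $U=\varphi/\ve$.

{\it The case $\Gamma>2$.} Inequality \eqref{m3}, taken at $U_0$, gives $\int e^\Lambda\dd v<\infty$ a.s. If $\tau>1$, it also gives $\int|v|e^\Lambda\dd v<\infty$. The convergence of the posterior and the last limit for the BE follow from \eqref{main}, \eqref{Xa} and \eqref{Xb} by dominated convergence.

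{\it The case $\Gamma<2$.} Let $\mu_U$ be the measure \eqref{gmc} built from ${\cal G}_U$. Since $\Psi(Uu)=C_U(u,u)+C_U(0,0)-2C_U(u,0)$, we have
\begin{align}\label{root}
e^{\Lambda(Uu)}\dd u\ \propto\ e^{\Gamma C_U(u,0)}\mu_U(\dd u).
\end{align}
We use Theorem 1.1 of Junnila and Saksman \cite{JS}. It concerns two sequences of centered Gaussian processes on a compact interval, each process being H\"older in mean square. The difference of their covariances must be uniformly bounded and tend to zero uniformly outside each neighbourhood of the diagonal. If the measures \eqref{gmc} of one sequence converge in distribution to an a.s. nonatomic measure, then those of the other have the same limit.

Both ${\cal G}_U$ and $\tilde{\cal G}_U$ satisfy \eqref{cov}, so $\mu_U\Longrightarrow\mu$ given $\xi$. By Lemma \ref{L6}, $\mu_U$ and $\Delta^\circ_\ve$ are conditionally independent given $\xi$, and $(\xi,\Delta_\ve^\circ)\Longrightarrow(\xi,\Delta)$. As the law of $\xi$ is fixed, the last convergence extends to test functions which are products of a bounded measurable function of $\xi$ and a bounded continuous function of $\Delta$. Hence $(\xi,\Delta_\ve,\mu_U)\Longrightarrow(\xi,\Delta,\mu)$.

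Together with \eqref{cov} and \eqref{Xa}, this shows that $e^{\Xi(u)+\Gamma C_U(u,0)}\mu_U(\dd u)$ converges in distribution, vaguely on $\mathbb R\setminus\{0\}$, to a multiple of the measure defining $\Pi$. It remains to show that the neighbourhoods of $\infty$ and $0$ contribute little, uniformly in $\ve$.

For $|u|\ge1$ we have $C_U(u,0)\le C$ and $\Ex\mu_U(\dd u)=\dd u$. So \eqref{Xb} controls the mass and the first moment at infinity.

Near zero take $U^{-1}\le r\le1$ and $N=N_{rU}-N_U$. By \eqref{cov}, both $\Ex N^2$ and $\Ex N{\cal G}_U(u)$, $|u|\le r$, equal $\ln(1/r)+O(1)$. For $0<q<1$, H\"older's inequality gives
\begin{align*}
\Ex\,\mu_U([-r,r])^q&\le\left(\Ex\,\mu_U([-r,r])e^{-(1-q)\sqrt\Gamma N}\right)^q\left(\Ex e^{q\sqrt\Gamma N}\right)^{1-q}\\
&\le C\,r^{q+\Gamma q(1-q^2)/2}\;r^{-\Gamma q^2(1-q)/2}=C\,r^{q+\Gamma q(1-q)/2}.
\end{align*}
Choose $q$ with $\Gamma(1+q)<2$. For $|u|\le1$ the weight in \eqref{root} is at most $C(|u|\vee U^{-1})^{-\Gamma}$. Summing over dyadic scales, we obtain
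\begin{align*}
\Ex\left(\int_{|u|\le r}e^{\Gamma C_U(u,0)}\mu_U(\dd u)\right)^q\le C\,r^{q(1-\Gamma(1+q)/2)},
\end{align*}
which tends to zero with $r$. By Fatou's lemma the bounds at $0$ and $\infty$ hold for the limit as well. This proves both statements on $\{\Gamma<2\}$.

{\it The BE for $0<\tau<1$.} By the first case, the denominator $\int pZ\,\dd\theta$ of $\tilde\vt_\ve-\vt$ has exact order $\ve$ in probability. The numerator is $S_+-S_-$, where
\begin{align*}
S_\pm=\int_{J\cap\{\pm h>0\}}|\theta-\vt|\,p(\theta)Z(\theta)\,\dd\theta.
\end{align*}
Put $Q=\ve^2U^{1-\tau}e^{\sqrt\Gamma N_U}=\ve^{(3+\tau)/2+o_P(1)}$. We must show that $|S_+-S_-|=Q\,\ve^{o_P(1)}$.

By \eqref{m3} and \eqref{Xb}, the set $2^iU\le|v|\le2^{i+1}U$ contributes to $S_++S_-$ at most
\begin{align*}
Q\exp\left\{(1-\tau)\,i\ln2+\delta|i|-c4^i+O_P(1)\right\}.
\end{align*}
The set $|v|\le2U_0$ contributes $O_P(\ve^2)$. Thus $S_++S_-=O_P(Q)$, and the set $|v|\le UL^{-B}$ contributes $O_P(QL^{-B(1-\tau)/2})$.

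Since $\Psi$ is Lipschitz, the oscillation of $\Lambda$ on an interval of length $2L^{-2}$ exceeds $1$ with probability at most $Ce^{-cL^2}$. So, with probability tending to $1$, the oscillation is at most $1$ on all subintervals of $[-2U,2U]$ of length $L^{-2}$. Then \eqref{m1} gives $S_++S_-\ge QL^{-C}$. We can therefore fix $B=B(\xi)$ so that the set $|v|\ge UL^{-B}$ carries a fraction $1-o_P(1)$ of $S_++S_-$.

It remains to exclude cancellation between $S_+$ and $S_-$. Let $U'=UL^4$, so that $|v|=o(U')$ on $J$ and $2U'<\kappa\eta/\ve$. The standard normal variable $\zeta=(B_1(2U')-B_1(U'))/\sqrt{U'}$ is a Wiener integral with respect to $\bar W$. Let ${\cal F}$ be generated by all the underlying Gaussian variables orthogonal to $\zeta$. Then $\Lambda(v)$ is the sum of an ${\cal F}$-measurable process and $\zeta\xi_1\phi(\lambda_1v)$, where
\begin{align*}
\phi(x)=\Ex\,\zeta G_1(x)=\frac1{\sqrt{U'}}\int_0^x\left[\psi(2U'+r)-\psi(U'+r)\right]\dd r=-(c+o(1))\frac x{U'}.
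\end{align*}
Here we used $\psi(r)\sim(2r)^{-1/2}$ as $r\to+\infty$.

The random part of $\Xi$ is a double Wiener integral whose kernel has operator norm $O(\|g\|_\infty)$. Conditioning on ${\cal F}$ changes the symmetrized kernel by an operator of rank at most two and of norm $O(\|g\|_\infty)$. By Lemma \ref{L3}, relation \eqref{main} therefore remains true with $\Ex(\Xi|{\cal F})$ in place of $\Xi$.

Let $S_\pm(z)$ be the integrals $S_\pm$ in which $\ln Z$ is replaced by $\Lambda+\Ex(\Xi|{\cal F})$ and then $\zeta$ by $z$. These functions of $z$ are independent of $\zeta$, and $S_\pm=S_\pm(\zeta)(1+o_P(L^{-B-5}))$. The function $F(z)=\ln(S_+(z)/S_-(z))$ is monotone, because $\phi(x)$ has the sign of $-x$. Let ${\cal Z}$ be the set of $z$ for which $|v|\ge UL^{-B}$ carries at least half of $S_+(z)+S_-(z)$. Then $\Pb(\zeta\in{\cal Z})\to1$, and $|F'|\ge cL^{-B-4}$ on ${\cal Z}$. By monotonicity,
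\begin{align*}
{\rm mes}\left\{z\in{\cal Z}:|F(z)|\le L^{-B-5}\right\}\le C/L.
\end{align*}
As $\zeta$ has a bounded density, $|S_+-S_-|\ge cL^{-B-5}(S_++S_-)$ with probability tending to $1$. This completes the proof. \hfill$\square$

\bigskip

The last result shows that both rates of the MLE are optimal.

\begin{theorem}\label{T5}
Let ${\cal C}$ hold. For any estimators $\bar\vt_\ve$,
\begin{align*}
\int_\Theta\Pb_\vt\left(|\bar\vt_\ve-\vt|\le r_\ve,\ \Gamma(\vt)<2\right)\dd\vt&\longrightarrow0\qquad\text{if }r_\ve=o\left(\sqrt{\ve/L}\right),\\
\int_\Theta\Pb_\vt\left(|\bar\vt_\ve-\vt|\le r_\ve\right)\dd\vt&\longrightarrow0\qquad\text{if }r_\ve=o(\ve).
\end{align*}
In particular, if $r_\ve/\ve\to\infty$ and $r_\ve=o(\sqrt{\ve/L})$, then for every interval $\Theta_0\subset\Theta$
\begin{align*}
\lim_{\ve\to0}\ \inf_{\bar\vt_\ve}\int_{\Theta_0}\Pb_\vt\left(|\bar\vt_\ve-\vt|>r_\ve\right)\dd\vt=\int_{\Theta_0}\Pb\left(\Gamma(\vt)<2\right)\dd\vt,
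\end{align*}
and the MLE attains this limit.
\end{theorem}
{\bf Proof.} Take the uniform prior on $\Theta$, and let $\mathbb P$ be the joint law of $(\vt,X,Y)$. Let $Q_\ve(X^T)$ be the largest posterior mass of an interval of length $2r_\ve$. Conditioning on $X^T$ gives $\mathbb P(|\bar\vt_\ve-\vt|\le r_\ve,\,Q_\ve\le\delta)\le\delta$. Hence
\begin{align*}
\mathbb P\left(|\bar\vt_\ve-\vt|\le r_\ve,\ \Gamma<2\right)\le\delta+\mathbb P\left(Q_\ve>\delta,\ \Gamma<2\right).
\end{align*}
The largest mass of a closed interval of a given length is an upper semicontinuous functional of a probability measure, and $\Pi$ has no atoms. So for $r_\ve=o(\varphi)$, Theorem \ref{T4} gives $\Pb_\vt(Q_\ve>\delta,\,\Gamma<2)\to0$ for all but finitely many $\vt$. Dominated convergence proves the first limit.

The second limit is proved in the same way, since the limit posterior on $\{\Gamma>2\}$ has no atoms either. The last assertion follows from the first limit and Theorem \ref{T3}. \hfill$\square$

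\section{Discussions}

On the Sobolev scale, the theorem of \cite{CK} holds for all $\sigma>1$ and fails in every class with $\sigma<1$. The jump in Theorem \ref{T2} is caused by the hidden amplitude. For a deterministic signal in white noise, a cusp of order $\lambda<1/2$ gives the rate $\ve^{2/(2\lambda+1)}$ \cite{CDK}. As $\lambda\to1/2$ this exponent tends to the exponent $1$ of the smooth case, so no jump occurs there.

Neither phase of Theorem \ref{T3} need be rare. In Example 3 take $y_0=0$ and $\vt T<3/2$, so that there is a single cusp. For small $a$ the variable $\Gamma$ is approximately distributed as $\frac\pi4\chi^2_1$. The MLE then has the rate $\ve$ with probability about $0.11$.

By Theorem \ref{T5}, the best averaged probability of reaching the accuracy $\ve^\nu$ has the same limit for all $\nu\in(1/2,1)$. The poor behaviour of the BE on $\{2<\Gamma<2+\sqrt3\}$ does not contradict its optimality in mean square. Theorem \ref{T5} forces a Bayes risk of order at least $\ve/L$, and the errors on this event are much smaller than $\sqrt{\ve/L}$.

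Some questions are not settled here. For $f\in H^1$ we proved LAN and the lower bound, but the asymptotic normality of the estimators only for $\sigma>1$. On $\{\Gamma<2\}$ we found the exact order of the error of the MLE, but not its limit law, which we expect to involve the critical multiplicative chaos. We did not study the convergence of moments, or amplitudes satisfying equations of higher order.

\end{document}
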